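# On Proper Locally Injective Reformulations of P₀ Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothed modified normal map of Sun and Qi has nonsingular Jacobians for $P_0$ complementarity problems when its parameters are positive, but their level set theorem assumes monotonicity. We show that for $n\ge 2$ this gap cannot be closed by changing the penalty or the smoothing. For every locally injective reformulation in $n$ unknowns that depends locally on $F$ in the open orthant, there is a smooth solvable problem with $P$-matrix Jacobians on which a Newton path goes to infinity. Every system $(u,E(u,z))$ of the usual smoothing or regularization type that is locally injective for $u>0$ has an unbounded level set on some linear $P_0$ problem with a unique, R-regular solution. We then give an explicit system in $n+1$ unknowns which avoids both obstructions. For a continuously differentiable $P_0$-function, its generalized Jacobians are nonsingular away from the solutions and at R-regular solutions. Its level sets are bounded exactly when the solution set is nonempty and bounded, and it is a global homeomorphism exactly when there is one solution.

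**Keywords:** nonlinear complementarity problem, $P_0$-function, normal map, level set, Newton path, regularization

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. The nonlinear complementarity problem (NCP) asks for a point $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1}$$

It can be written as $n$ equations by applying the Fischer-Burmeister function

$$\phi(a,b)=\sqrt{a^2+b^2}-a-b$$

to the pairs $(x_i,F_i(x))$, or by using the normal map

$$M(z)=F(z_+)+z-z_+,$$

where $z_+$ is the componentwise positive part. Both residuals have unbounded level sets already for $n=1$ and $F\equiv1$. Penalized NCP-functions [3, 19] remove this defect for monotone problems with a strictly feasible point, that is, a point $x>0$ with $F(x)>0$.

For the same purpose Sun and Qi [19] introduced the modified normal map

$$G(z)=M(z)+\alpha\,z_+\bullet[F(z_+)]_+,\qquad\alpha>0, \tag{2}$$

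where $\bullet$ is the componentwise product, and a smoothed system

$$\Phi(u,z)=(u,E(u,z)),\qquad E(0,z)=G(z). \tag{3}$$

Their Theorems 5 and 7 give bounded level sets when $F$ is monotone on $\mathbb R^n_+$ and strictly feasible. Their Theorem 8 gives a nonsingular Jacobian for $u>0$ whenever $F'$ is a $P_0$-matrix at the evaluation point. The second hypothesis is much weaker than monotonicity. We ask whether a better reformulation can have both properties for all $P_0$-functions with a nonempty bounded solution set.

The closest earlier results concern the regularized maps $F+\delta I$. Facchinei and Kanzow [7] proved that for a $P_0$-function the regularized residual has bounded level sets when $\delta>0$. They also proved that the regularized solutions remain bounded as $\delta\downarrow0$ if the solution set is nonempty and bounded; see also [6, 17]. Sun [18] and H.-D. Qi [14] treated $\delta$ as an unknown in systems of the form $(u,E(u,z))$. They obtained bounded iterates by controlling how the parameter decreases. These results do not bound the level sets of the whole system.

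We prove three results, the first two for $n\ge2$.

- No locally injective reformulation in $n$ unknowns that depends locally on $F$ in the open orthant has convergent Newton paths for all solvable smooth $P$-function problems (Theorem 1). The reformulation may couple the components and use any derivatives of $F$.
- No smoothing or regularization of the form (3), as defined in Section 3, has both properties, whatever the number of parameters (Theorem 2).
- One extra unknown, whose equation also involves $F$, gives both properties and preserves nonsingularity at R-regular solutions (Theorems 3 and 4).

We know of no earlier lower bounds of this kind, and of no earlier system with all the properties in the last item.

*Definition 1.* A square matrix is a $P$-matrix ($P_0$-matrix) if its principal minors are positive (nonnegative). A map $F$ is a $P_0$-function on a set if any distinct $x,x'$ in that set admit an index $i$ with

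$$x_i\ne x_i',\qquad (x_i-x_i')(F_i(x)-F_i(x'))\ge0.$$

It is a $P$-function if the inequality can always be taken strict.

At a solution $x^*$ put $\mathcal I=\{i\mid x_i^*>0\}$ and $\mathcal K=\{i\mid F_i(x^*)>0\}$. The solution is *R-regular* if the principal minors of $F'(x^*)$ whose index sets contain $\mathcal I$ and avoid $\mathcal K$ are nonzero and of one sign. The empty minor is $1$. This is the determinant form of the Schur complement condition in [8].

We write $e=(1,\dots,1)^T$, $e_i$ for the unit vectors, $\mathbb R^n_{++}$ for the open orthant, $\|\cdot\|$ for the Euclidean norm and $\partial$ for Clarke's generalized Jacobian [4]. A continuous map is *proper* if all level sets of its norm are bounded.

We use two topological facts about continuous maps between spaces of equal dimension. A locally injective map on an open set is open (invariance of domain). A proper locally injective map of $\mathbb R^n$ into itself is a homeomorphism onto $\mathbb R^n$ [2].

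Let $T:\mathbb R^n\to\mathbb R^n$ be continuous and locally injective. The *Newton path* from $z^0$ is the maximal continuous solution of

$$T(z(t))=tT(z^0),\qquad z(1)=z^0,\qquad 0\le t\le1.$$

When $T'$ is continuous and nonsingular, this is the trajectory of the Newton vector field. As $T$ is a local homeomorphism, two lifts of a segment that agree once agree throughout, and a lift extends through any finite cluster point. So either the path is defined on $[0,1]$, in which case we call it *complete*, or $\|z(t)\|\to\infty$ at the left end of its interval.

Section 2 treats reformulations with $n$ unknowns, and Section 3 treats systems of the form (3). Section 4 introduces the new system and studies its level sets. Section 5 establishes its differential properties and applies them to the damped Newton method. Section 6 contains final remarks.

## 2. Reformulations with $n$ Unknowns

Let $\mathcal P$ be the class of $C^\infty$ maps $F:\mathbb R^n\to\mathbb R^n$ such that $F'$ is bounded, $F'(x)$ is a $P$-matrix for every $x$, and (1) is solvable. It contains every affine map with a $P$-matrix. Each $F\in\mathcal P$ is a $P$-function [13], so its solution $x^*$ is unique. This solution is R-regular. The problem is also strictly feasible, since there is $d>0$ with $F'(x^*)d>0$.

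*Definition 2.* A *local reformulation* assigns to each $F\in\mathcal P$ a continuous map $G_F:\mathbb R^n\to\mathbb R^n$ such that

(R1) $G_F$ has exactly one zero, and this zero is $x^*$ whenever $x^*>0$;

(R2) if $F,\tilde F\in\mathcal P$ agree near a point $x>0$, then $G_F(x)=G_{\tilde F}(x)$.

Every continuous NCP-function gives a local reformulation, and so do $M$ and (2). Outside the open orthant, $G_F$ need not depend locally on $F$.

Call a set $S\subset\mathbb R^n\times\mathbb R^n$ *antitone* if

$$(x_i-x_i')(y_i-y_i')\le0\qquad\text{for all }i\text{ and all }(x,y),(x',y')\in S.$$

The first lemma combines the sign characterization of $P$-matrices [9] with Minty's change of variables [12].

**LEMMA 1** *(i) A set which meets the graph of every affine map with a $P$-matrix at most once is antitone.*

*(ii) On an antitone set, $x_i$ and $y_i$ are functions of $c_i=x_i-y_i$ alone. Both are $1$-Lipschitz, the first is nondecreasing, and the second is nonincreasing.*

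**Proof:** For two points of the set put $d=x-x'$ and $g=y-y'$. If $d_ig_i>0$, the matrix $W=I+(g-d)e_i^T/d_i$ satisfies $Wd=g$, and each of its principal minors is $1$ or $g_i/d_i$. Both points then lie on one of the graphs in (i). This proves (i).

For (ii), observe that $c_i-c_i'$ is the sum of $d_i$ and $-g_i$, whose product is nonnegative. ■

Next we show that an injective reformulation cannot make use of derivatives.

**LEMMA 2** *Suppose that every map $G_F$ of a local reformulation is injective on $\mathbb R^n_{++}$. Then there is a continuous $\Theta:\mathbb R^n_{++}\times\mathbb R^n\to\mathbb R^n$ such that*

$$G_F(x)=\Theta(x,F(x))\qquad(x>0,\ F\in\mathcal P).$$

*Moreover $\Theta(x,0)=0$, and every set $\Theta^{-1}(q)$ is antitone.*

**Proof:** Given $x>0$ and $y$, let $A(\xi)=\xi-x+y$ and define $\Theta(x,y)=G_A(x)$. Let $B\subset\mathbb R^n_{++}$ be a closed ball centred at $x$, and put

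$$\omega(B)=\max_{\xi\in B}\|G_A(\xi)-G_A(x)\|.$$

This number tends to zero with the radius of $B$.

Suppose that $\tilde F$ is smooth, has $P$-matrix Jacobians, and differs from $A$ only on a compact subset of the interior of $B$. The bounded continuous map $\xi\mapsto(\xi-\tilde F(\xi))_+$ has a fixed point, so $\tilde F\in\mathcal P$. By (R2), $G_{\tilde F}=G_A$ on the boundary of $B$. Since $G_{\tilde F}$ is open on $\mathbb R^n_{++}$, its distance from a fixed vector is maximized over $B$ on that boundary. Hence

$$\|G_{\tilde F}(\xi)-\Theta(x,y)\|\le\omega(B)\qquad(\xi\in B). \tag{4}$$

Now let $F\in\mathcal P$ with $F(x)=y$. The matrices $(1-\theta)I+\theta F'(\xi)$, with $\theta\in[0,1]$ and $\xi\in B$, form a compact subset of the open set of $P$-matrices. For any $\eta>0$ there is a smooth $\chi:\mathbb R^n\to[0,1]$, supported in the interior of $B$ and equal to $1$ near $x$, with

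$$\|\xi-x\|\,\|\nabla\chi(\xi)\|\le\eta.$$

One may take a slowly varying function of $\log\|\xi-x\|$. As $F(\xi)-A(\xi)=O(\|\xi-x\|)$, the Jacobian of $\tilde F=A+\chi(F-A)$ is $(1-\chi)I+\chi F'+O(\eta)$. For small $\eta$, (4) and (R2) therefore give $\|G_F(x)-\Theta(x,y)\|\le\omega(B)$. Shrinking $B$ proves the representation.

For continuity, fix $B$ and $\chi$. If $(x',y')$ is close enough to $(x,y)$, then (4) applies to $\tilde F=A+\chi\,(y'-A(x'))$, and $\tilde F(x')=y'$. Thus $\|\Theta(x',y')-\Theta(x,y)\|\le\omega(B)$.

Finally, $\Theta(x,0)=0$ follows from (R1), and the last assertion follows from Lemma 1(i). ■

**THEOREM 1** *Let $n\ge2$, and consider a local reformulation in which every $G_F$ is locally injective. Then there are $F\in\mathcal P$ and $x^0>0$ such that the Newton path of $G_F$ from $x^0$ goes to infinity. In particular, the level set $\{z\mid\|G_F(z)\|\le\|G_F(x^0)\|\}$ is unbounded.*

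**Proof:** Suppose that for every $F\in\mathcal P$ all Newton paths from positive points are complete. If two positive points have the same image under $G_F$, their paths lift the same segment and end at the same zero. So the points coincide, and Lemma 2 applies.

*Step 1: coordinates on the sets $\Theta^{-1}(q)$.* By Lemma 1(ii), the continuous map

$$(x,y)\mapsto(\Theta(x,y),\,x-y)$$

is injective. It is therefore a homeomorphism of $\mathbb R^n_{++}\times\mathbb R^n$ onto an open set $\Omega$. Write its inverse as $(X(q,c),Y(q,c))$.

If $(q,c)\in\Omega$ and $c'\ge c$, then $(q,c')\in\Omega$. To see this, move from $c$ to $c'$ along the segment. As long as we remain in $\Omega$, the maps $X$ and $Y$ are Lipschitz and $X$ is nondecreasing. At a first exit point they would converge to a pair $(x,y)$ with $x>0$ and $\Theta(x,y)=q$. That point would then belong to $\Omega$, which is impossible as $\Omega$ is open.

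*Step 2: a reference path.* Let $z(t)$ be the Newton path from $2e$ for the problem $F(x)=x-e$. Then $z(0)=e$, and $q:=\Theta(2e,e)\ne0$. Let $t_0\in[0,1)$ be the largest $t$ with $\min_iz_i(t)\le1$. We have $z(t)>e$ for $t>t_0$, and $\min_iz_i(t_0)=1$.

For $t\in[t_0,1]$ the point $(tq,e)$ lies in $\Omega$. By Step 1 we may define continuous functions

$$y_i(t,\gamma)=Y_i(tq,\gamma e),\qquad t\in[t_0,1],\quad\gamma\ge1.$$

They satisfy $y_i(t,1)=z_i(t)-1$, so $y_i(1,1)=1$. For $t\in[t_0,1]$, Lemma 1(ii) gives

$$x>0,\quad\Theta(x,b)=tq,\quad x-b\ge e\quad\Longrightarrow\quad x\ge e,\quad b_i=y_i(t,x_i-b_i)\ \text{ for all }i. \tag{5}$$

Say that an index $i$ is *positive at $t$* if $y_i(t,\gamma)>0$ for all $\gamma\ge1$. At every nonzero $t\in[t_0,1]$ some index is positive. Otherwise, since $y_i(t,1)\ge0$, each $y_i(t,\cdot)$ would have a zero $c_i\ge1$. Then $Y(tq,c)=0$, and $tq=\Theta(c,0)=0$.

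*Step 3: a positive index constrains the others.* We claim that if $i$ is positive at $t\in(t_0,1]$, then

$$y_j(t,\gamma)\in\{0,\ y_j(1,\gamma)\}\qquad(j\ne i,\ \gamma\ge1). \tag{6}$$

Suppose that this fails for some $j$ and $\gamma$. Then $a=\gamma+y_j(t,\gamma)$ differs from both $\gamma$ and $\gamma+y_j(1,\gamma)$. Choose a smooth, compactly supported $\kappa\ge0$ which vanishes at these two numbers and has $\kappa(a)=2$. Choose also a smooth $\lambda:\mathbb R\to\mathbb R$ with

$$0<\lambda'\le1,\qquad\lambda<2,\qquad\lambda(\xi)=\xi-1\ \text{ for }\xi\le2.$$

Put $c=e+(\gamma-1)e_j$ and

$$F_i(x)=\lambda(x_i)-\kappa(x_j),\qquad F_l(x)=x_l-c_l\quad(l\ne i).$$

Every principal minor of $F'(x)$ is $1$ or $\lambda'(x_i)$, and $F(c)=0$. Hence $F\in\mathcal P$. Also $x-F(x)\ge c\ge e$ for all $x$.

The point $x^0=X(q,c)$ has $x_i^0=2$ and $x_j^0=\gamma+y_j(1,\gamma)$. Thus $F(x^0)=x^0-c$ and $G_F(x^0)=q$. Let $\zeta$ be the Newton path of $G_F$ from $x^0$. For $\tau\in[t,1]$, (5) shows that $\zeta(\tau)>0$ implies $\zeta(\tau)\ge e$. By continuity, $\zeta(\tau)\ge e$ on all of $[t,1]$.

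Apply (5) at $\zeta(t)$. Its $j$th component gives $\zeta_j(t)=a$, whence $F_i(\zeta(t))<0$. Its $i$th component gives $F_i(\zeta(t))>0$, because $i$ is positive at $t$. This contradiction proves (6).

*Step 4: conclusion.* Choose $t_k\downarrow t_0$, with $t_k>t_0$, such that one index $i$ is positive at every $t_k$. For $j\ne i$ we have $y_j(t_k,1)>0$, so (6) gives $y_j(t_k,1)=1$. Therefore $z_j(t_0)=2$ for all $j\ne i$. Since $n\ge2$, it follows that $t_0>0$. It also follows that $z_i(t_0)=1$.

Let $j$ be positive at $t_0$. Then $j\ne i$. Letting $k\to\infty$ in (6) gives $y_j(1,\gamma)=y_j(t_0,\gamma)>0$ for every $\gamma\ge1$. For fixed $k$, the quotient $y_j(t_k,\gamma)/y_j(1,\gamma)$ is continuous in $\gamma$, takes values in $\{0,1\}$, and equals $1$ at $\gamma=1$. Hence $j$ is positive at every $t_k$.

We can now use (6) with $i$ and $j$ exchanged. It gives $y_i(t_k,1)=1$, so $z_i(t_0)=2$. This contradicts $z_i(t_0)=1$. ■

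*Remark.* The theorem is false if $\mathcal P$ is replaced by its monotone members. In particular it is false for $n=1$. Indeed, the map (2) is injective for every $P$-function. If $z_+=z_+'$, then $G(z)-G(z')=z-z'$. Otherwise $G_i(z)\ne G_i(z')$ at the index supplied by Definition 1 for $z_+$ and $z'_+$. For monotone $F\in\mathcal P$ the map is also proper [19, Theorem 5], so it is a homeomorphism and all its Newton paths are complete.

## 3. Smoothing and Regularization Techniques

We now allow any number $m\ge1$ of parameters. Consider systems

$$\Phi_F(u,z)=(u,E_F(u,z)),\qquad E_F(u,z)=\Theta\big(u,z,F(p(u,z))\big), \tag{7}$$

with $u\in\mathbb R^m_+$ and $z\in\mathbb R^n$. The maps $p$ and $\Theta$ are continuous, take values in $\mathbb R^n$ and do not depend on $F$. We assume that

(S1) either $p(0,z)=z$ for all $z$, or $p(0,z)=z_+$ for all $z$;

(S2) for $z>0$, $\Theta(0,z,y)=0$ if and only if $y=0$.

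This covers (3), the smoothed normal map of [15], the regularized Fischer-Burmeister system of [18], and combinations of these.

Let $\mathcal A$ be the class of affine maps with a $P_0$-matrix for which (1) is strictly feasible and has exactly one solution, which is R-regular.

**THEOREM 2** *Let $n\ge2$ and assume (S1) and (S2). If $E_F(u,\cdot)$ is locally injective for all $F\in\mathcal A$ and $u>0$, then $\Phi_F$ fails to be proper for some $F\in\mathcal A$.*

**Proof:** Suppose that all these $\Phi_F$ are proper. Then $E_F(u,\cdot)$ is a homeomorphism of $\mathbb R^n$ for $F\in\mathcal A$ and $u>0$. Take positive $u^k\to0$ and put

$$q^k=\Theta(u^k,2e,3e),\qquad S_k=\{(p(u^k,z),y)\mid\Theta(u^k,z,y)=q^k\}.$$

By (S2), $q^k$ converges to some $q\ne0$.

The set $S_k$ meets the graph of each $F\in\mathcal A$ exactly once. It is antitone by Lemma 1(i). Using the maps $F(x)=x-c$, we can write

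$$S_k=\{(X^k(c),\,X^k(c)-c)\mid c\in\mathbb R^n\},$$

where $X_i^k$ is a nondecreasing $1$-Lipschitz function of $c_i$. The points $(p(u^k,2e),3e)\in S_k$ converge to $(2e,3e)$. By the Arzelà-Ascoli theorem we may assume that $X^k\to X$ locally uniformly, with $X(-e)=2e$. Put $Y(c)=X(c)-c$. Each $Y_i$ is a continuous nonincreasing function of $c_i$, and $Y_i(-1)=3$.

For $F\in\mathcal A$, the solutions of $E_F(u^k,z)=q^k$ form a bounded sequence because $\Phi_F$ is proper. A cluster point $z$ gives

$$x=p(0,z),\qquad\Theta(0,z,F(x))=q,\qquad x=X(x-F(x)). \tag{8}$$

First take $F(x)=x-c$ with $c\ge-e$. Then $x=X(c)\ge2e$, so $z=x>0$ by (S1), and $Y(c)\ne0$ by (S2). Hence some $Y_i$ has no zero on $[-1,\infty)$. This $Y_i$ is positive on all of $\mathbb R$.

Now choose $j\ne i$ and take

$$F_i(x)=1-x_j,\qquad F_l(x)=1+x_l\quad(l\ne i). \tag{9}$$

All principal minors are $0$ or $1$. The only solution is $x^*=0$, and $F(0)=e$, so $F\in\mathcal A$. In (8) we have $x_j-F_j(x)=-1$, hence $x_j=2$ and $F_i(x)=-1$. But (8) also gives $F_i(x)=Y_i(x_i-F_i(x))>0$, a contradiction. ■

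*Remark.* The proof uses only linear problems with $P$-matrices and the problems (9). So if a system as in Theorem 2 is proper on the former, it fails on one of the $n(n-1)$ problems (9).

## 4. Level Sets with One More Unknown

In (7) the equations for the extra unknowns do not involve $F$. We now drop this restriction. We treat two regularized residuals together:

$$\begin{aligned}
\text{(FB)}\qquad&(H_\delta(z))_i=\phi(z_i,F_i(z)+\delta z_i),&&x=z,\\
\text{(NM)}\qquad&H_\delta(z)=M(z)+\delta z_+,&&x=z_+.
\end{aligned}$$

Here $x$ denotes the point at which $F$ is evaluated. From now on, "$P_0$-function" means a $P_0$-function on $\mathbb R^n$ in case (FB) and on $\mathbb R^n_+$ in case (NM). Put $H=H_0$ and $Z=H^{-1}(0)$. The map $z\mapsto x$ is a homeomorphism of $Z$ onto the solution set of (1).

For $(\sigma,z)\in\mathbb R\times\mathbb R^n$ define

$$\varepsilon=\sigma+\sqrt{\sigma^2+\|H(z)\|^2},\qquad r=\frac{\|H_{\varepsilon^2}(z)\|^2-\|H(z)\|^2}{2\varepsilon},$$

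with $r=0$ when $\varepsilon=0$, and set

$$\Psi(\sigma,z)=\begin{pmatrix}\sigma-r\\H_{\varepsilon^2}(z)\end{pmatrix}. \tag{10}$$

We have $r=O(\varepsilon)$ for bounded $(\varepsilon,z)$, so $\Psi$ is continuous. It needs one evaluation of $F$. In case (NM) it reads

$$\Psi(\sigma,z)=\begin{pmatrix}\sigma-\varepsilon z_+^TM(z)-\tfrac12\varepsilon^3\|z_+\|^2\\M(z)+\varepsilon^2z_+\end{pmatrix}. \tag{11}$$

Up to scaling, $\varepsilon$ is the Chen-Harker-Kanzow-Smale function used in [19], with the residual in place of the smoothing parameter. An extra equation containing the complementarity gap also appears in the homogeneous model of Andersen and Ye [1] for monotone problems.

Note that $\varepsilon\ge0$, with equality exactly when $\sigma\le0$ and $z\in Z$. At such points $\Psi(\sigma,z)=(\sigma,0)$. Let

$$D=\{(\sigma,z)\mid\varepsilon>0\}.$$

The point of the construction is that $\varepsilon$ can be recovered from the value $\Psi=(s,q)$. From $\varepsilon^2-2\varepsilon\sigma=\|H(z)\|^2$ we obtain $\varepsilon^2-2\varepsilon s=\|q\|^2$. Taking the positive root on $D$, and checking directly off $D$, gives

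$$\varepsilon=\|\Psi\|+s,\qquad\|q\|^2=\varepsilon(\|\Psi\|-s)\le2\varepsilon\|\Psi\|. \tag{12}$$

Thus on a level set of $\|\Psi\|$ the regularization can be small only if the residual $q$ is small.

The next lemma is essentially known [6, 7, 17]. We include a proof of the form we need.

**LEMMA 3** *Let $F$ be a $P_0$-function.*

*(i) If $\delta_k\to\delta>0$ and $\{H_{\delta_k}(z^k)\}$ is bounded, then $\{z^k\}$ is bounded.*

*(ii) For $\delta>0$, $H_\delta$ is a homeomorphism of $\mathbb R^n$.*

*(iii) If $Z$ is nonempty and bounded, there are a ball $B$ and $\eta,\delta_0>0$ such that $\|H_\delta(z)\|\ge\eta$ whenever $z\notin B$ and $0<\delta\le\delta_0$.*

**Proof:** (i) Suppose that the evaluation points $x^k$ are unbounded. Along a subsequence, each coordinate is bounded or tends to $+\infty$ or to $-\infty$. Obtain $\hat x^k$ by replacing the unbounded coordinates by zero. The $P_0$ property gives, along a further subsequence, an unbounded coordinate $i$ with

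$$x_i^k\big(F_i(x^k)-F_i(\hat x^k)\big)\ge0.$$

Since $F(\hat x^k)$ is bounded, $x_i^k$ and $F_i(x^k)+\delta_kx_i^k$ tend to infinity with the same sign. In both cases $|(H_{\delta_k}(z^k))_i|\to\infty$, a contradiction. So $\{x^k\}$ is bounded. In case (NM), $z^k-x^k=H_{\delta_k}(z^k)-F(x^k)-\delta_kx^k$ is then bounded as well.

(ii) By (i) it suffices to prove injectivity. Let $z\ne z'$. If $x=x'$, we are in case (NM) and $H_\delta(z)-H_\delta(z')=z-z'$. Otherwise, after exchanging the points if necessary, some $i$ has $x_i>x_i'$ and $F_i(x)\ge F_i(x')$. In case (NM) this gives $(H_\delta(z))_i>(H_\delta(z'))_i$. In case (FB) it gives the reverse strict inequality, because $\phi$ strictly decreases when both arguments strictly increase.

(iii) Let $B$ be an open ball containing $Z$, and let $2\eta>0$ be the minimum of $\|H\|$ on its boundary. For small $\delta>0$ we have $\|H_\delta-H\|<\eta$ on the closure of $B$. The connected set $\{q\mid\|q\|<\eta\}$ then meets the open set $H_\delta(B)$ and avoids its boundary. It is therefore contained in $H_\delta(B)$. Injectivity completes the proof. ■

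*Remark.* Letting $\delta\downarrow0$ in (iii) shows that $(1+\|z\|)H(z)$ is proper under the same assumptions. So local injectivity cannot be omitted from the level set assertions of Theorems 1 and 2.

**THEOREM 3** *Let $F$ be a $P_0$-function. In both cases (FB) and (NM):*

*(i) $\Psi(\sigma,z)=0$ if and only if $\sigma=0$ and $z\in Z$;*

*(ii) $\Psi$ maps $D$ homeomorphically onto the complement of the half-line $(-\infty,0]\times\{0\}$;*

*(iii) $\Psi$ is proper if and only if the solution set of (1) is nonempty and bounded;*

*(iv) $\Psi$ is a homeomorphism of $\mathbb R^{n+1}$ if and only if (1) has exactly one solution.*

**Proof:** (i) By (12), $\Psi=0$ forces $\varepsilon=0$, hence $z\in Z$ and $\sigma=s=0$. The converse is clear.

(ii) By (12), $\Psi(D)$ avoids the half-line. Let $(s,q)$ lie off the half-line. Any preimage must satisfy

$$\varepsilon=s+\|(s,q)\|>0,\qquad z=H_{\varepsilon^2}^{-1}(q),\qquad\sigma=\frac{\varepsilon^2-\|H(z)\|^2}{2\varepsilon}.$$

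Substitution shows that these formulas do define a preimage in $D$. Thus $\Psi$ is a continuous bijection between the two open sets, and hence a homeomorphism.

(iii) Let $Z$ be nonempty and bounded, and suppose that $\|\Psi(\sigma_k,z^k)\|\le C$. It suffices to find a bounded subsequence. By (12),

$$0\le\varepsilon_k\le2C,\qquad\|H_{\varepsilon_k^2}(z^k)\|^2\le2C\varepsilon_k.$$

We may assume that $\varepsilon_k$ converges. If the limit is positive, $\{z^k\}$ is bounded by Lemma 3(i). If it is zero, then for large $k$ either $\varepsilon_k=0$ and $z^k\in Z$, or $z^k\in B$ by Lemma 3(iii). In all cases $(\varepsilon_k,z^k)$ is bounded. Hence so are $r_k$ and $\sigma_k=s_k+r_k$.

Conversely, let $\Psi$ be proper. Then $Z$ is bounded by (i). The range of $\Psi$ is closed, and it is dense by (ii). So it contains $0$, and $Z$ is nonempty.

(iv) If $Z$ is a single point, $\Psi$ maps the complement of $D$ bijectively onto the half-line. Together with (ii), this makes $\Psi$ a continuous bijection of $\mathbb R^{n+1}$, and hence a homeomorphism. The converse follows from (i). ■

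In particular, all Newton paths of $\Psi$ are complete for every $F\in\mathcal P$, and $\Psi$ is proper for every $F\in\mathcal A$.

## 5. Nonsingularity and Stationary Point Conditions

We use semismoothness in the sense of [16]. The function $\phi$, the norm and the positive part are strongly semismooth, and composition preserves both semismoothness and strong semismoothness [10]. Put $f=\frac12\|\Psi\|^2$.

**LEMMA 4** *The map $\Psi$ is semismooth, and it is strongly semismooth if $F'$ is locally Lipschitz. At points outside $D$, the functions $r$ and $\varepsilon^2$ are strictly differentiable with derivative zero. In case (FB), $r$, $\varepsilon^2$ and $f$ are continuously differentiable everywhere.*

**Proof:** The function $\varepsilon=\sigma+\|(\sigma,H(z))\|$ is locally Lipschitz and has the asserted semismoothness by composition. So does $H_{\varepsilon^2}(z)$. Both $\varepsilon$ and $H$ vanish outside $D$. This gives the assertion on the strict derivative of $\varepsilon^2$. In case (NM), the assertions on $r$ follow from (11) in the same way.

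Consider case (FB), and let $h(a,b)=\frac12\sum_i\phi(a_i,b_i)^2$. The gradient of $\phi^2$ is positively homogeneous of degree one and smooth away from the origin, so $\nabla h$ is Lipschitz. Also $\nabla h(z,F(z))=O(\|H(z)\|)$. On $D$, the function $\varepsilon$ is continuously differentiable and $r=R(\varepsilon,z)$, where

$$R(\varepsilon,z)=\frac{h(z,F(z)+\varepsilon^2z)-h(z,F(z))}{\varepsilon}=\varepsilon\int_0^1z^T\nabla_bh(z,F(z)+\theta\varepsilon^2z)\,d\theta.$$

Thus $r$ is continuously differentiable on $D$, with a locally Lipschitz gradient if $F'$ is locally Lipschitz. For bounded $(\varepsilon,z)$ with $\varepsilon>0$, the Lipschitz continuity of $\nabla h$ gives

$$R/\varepsilon=O(\|H\|+\varepsilon^2),\qquad\nabla_zR=O(\varepsilon),$$

$$\partial R/\partial\varepsilon=2z^T\nabla_bh(z,F(z)+\varepsilon^2z)-R/\varepsilon=O(\|H\|+\varepsilon^2).$$

Write $w=(\sigma,z)$. Near any $\bar w\notin D$ these bounds give $r(w)=O(\|w-\bar w\|^2)$. So $\nabla r$ exists and vanishes outside $D$. They then also give $\nabla r(w)=O(\|w-\bar w\|)$. Hence $r$ is continuously differentiable everywhere and strongly semismooth at $\bar w$.

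Likewise $\nabla(\varepsilon^2)=O(\varepsilon)$ locally, so $\varepsilon^2$ is continuously differentiable. Finally, $f=\frac12(\sigma-r)^2+h(z,F(z)+\varepsilon^2z)$. ■

We recall a standard matrix fact (compare [8]). Let $D_a=\operatorname{diag}(a)$ and $D_b=\operatorname{diag}(b)$ with $a,b\ge0$ and $a+b>0$. Then

$$\det(D_a+D_bW)=\det(D_a+WD_b)=\sum_{S\subset\{1,\dots,n\}}\ \prod_{i\notin S}a_i\prod_{i\in S}b_i\,\det W_{SS}. \tag{13}$$

This is nonzero if $W$ is a $P$-matrix. It is also nonzero if $W=F'(x^*)$ at an R-regular solution, $a$ vanishes on $\mathcal I$ and $b$ vanishes on $\mathcal K$. In each case the nonzero terms have one sign, and there is at least one of them.

**THEOREM 4** *In both cases (FB) and (NM), every $V\in\partial\Psi(\sigma,z)$ is nonsingular if either*

*(i) $(\sigma,z)\in D$ and $F'(x)$ is a $P_0$-matrix, or*

*(ii) $(\sigma,z)\notin D$ and the solution $x$ is R-regular.*

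*In case (FB), every stationary point of $f$ at which $F'(x)$ is a $P_0$-matrix is a zero of $\Psi$.*

**Proof:** Put $W=F'(x)+\varepsilon^2I$. Let $N$ denote a matrix of the form $-(D_a+D_bW)$ in case (FB), where $-(a_i,b_i)\in\partial\phi(z_i,F_i(z)+\varepsilon^2z_i)$. In case (NM) let it denote $D_a+WD_b$, where $D_b\in\partial(\cdot)_+(z)$ and $D_a=I-D_b$. In both cases $a,b\ge0$ and $a+b>0$.

(i) On $D$, the map $\Psi$ is the composition of $(\sigma,z)\mapsto(\varepsilon,H_{\varepsilon^2}(z))$ with the local diffeomorphism

$$(\varepsilon,q)\mapsto\Big(\frac{\varepsilon^2-\|q\|^2}{2\varepsilon},\,q\Big).$$

So it suffices to treat the first map. In case (FB), $\varepsilon$ is continuously differentiable on $D$, and we apply the chain rule row by row. In case (NM), the first map is a continuously differentiable function of $(\sigma,z,z_+)$. In either case, each element of its generalized Jacobian has the form

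$$\begin{pmatrix}1&0\\v&N\end{pmatrix}\begin{pmatrix}\varepsilon/\rho&\ell^T\\0&I\end{pmatrix},\qquad\rho=\sqrt{\sigma^2+\|H(z)\|^2}>0,$$

for some vectors $v$ and $\ell$. Since $W$ is a $P$-matrix, $N$ is nonsingular by (13).

(ii) Here $\varepsilon=0$. By Lemma 4, every $V$ has the form $\operatorname{diag}(1,N)$. The vector $a$ vanishes on $\mathcal I$ and $b$ vanishes on $\mathcal K$, so (13) applies again.

For the last assertion, the chain rule gives $\nabla f=V^T\Psi$ for every $V\in\partial\Psi$. On $D$ this is nonzero by (i) and (12). Outside $D$ we have $\Psi=(\sigma,0)$ and $\partial f/\partial\sigma=\sigma$. ■

In case (FB) the damped Newton method of [5] can therefore be run without gradient steps and without a rule for updating a parameter. Fix $\beta\in(0,1/2)$ and any $w^0=(\sigma_0,z^0)$. At iteration $k$, stop if $H(z^k)=0$. Otherwise choose $V_k\in\partial\Psi(w^k)$ and solve $V_kd^k=-\Psi(w^k)$. Set $w^{k+1}=w^k+t_kd^k$, where $t_k$ is the largest $t\in\{1,\frac12,\frac14,\dots\}$ with

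$$f(w^k+td^k)\le(1-2\beta t)f(w^k).$$

**THEOREM 5** *In case (FB), let $F$ be a $P_0$-function with a nonempty bounded solution set. The method is well defined. If it does not stop, then $\{w^k\}$ is bounded and every cluster point of $\{z^k\}$ solves (1). If one such point $x^*$ is R-regular, then $w^k\to(0,x^*)$ superlinearly, and quadratically if $F'$ is locally Lipschitz.*

**Proof:** If $H(z^k)\ne0$, then $w^k\in D$. So $V_k$ is nonsingular and $\nabla f(w^k)^Td^k=-2f(w^k)<0$. Thus the method is well defined. Boundedness follows from Theorem 3(iii).

Let $\bar w$ be a cluster point at which all elements of $\partial\Psi$ are nonsingular. For iterates near $\bar w$, the directions are bounded. If $f(\bar w)>0$, the local uniform continuity of $\nabla f$ bounds the corresponding $t_k$ away from zero. Then $f(w^k)$ decreases by a fixed factor infinitely often, which contradicts $f(\bar w)>0$. Hence $\Psi(\bar w)=0$.

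By Theorem 4(i), no cluster point lies in $D$, so all cluster points of $\{z^k\}$ are solutions. By Theorem 4(ii), a cluster point $(\bar\sigma,x^*)$ with $x^*$ R-regular has $\bar\sigma=0$. Near this point $\bar w$, the norm $\|\Psi(w)\|$ is comparable to $\|w-\bar w\|$, and

$$\|w^k+d^k-\bar w\|=o(\|w^k-\bar w\|).$$

The right side is $O(\|w^k-\bar w\|^2)$ if $\Psi$ is strongly semismooth [16]. So the unit step is accepted near $\bar w$, and the whole sequence converges at the stated rate. ■

## 6. Final Remarks

For $n\ge2$, monotonicity in Theorems 5 and 7 of [19] cannot be weakened to the $P_0$ property by any redesign within Definition 2 or (7) that keeps local injectivity. This remains so for strictly feasible problems with a unique, R-regular solution. One extra unknown with an equation depending on $F$ is enough, and it gives bounded level sets for every $P_0$ problem with a nonempty bounded solution set.

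The two versions of (10) have different advantages. Version (FB) has a continuously differentiable merit function but uses the $P_0$ property on $\mathbb R^n$. Version (NM) evaluates $F$ only on $\mathbb R^n_+$, but its merit function need not be differentiable.

Theorem 1 concerns Newton paths and level sets. It does not exclude the convergence of other algorithms in $n$ unknowns. We have not tested (10) numerically.
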